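# Forward Classical Communication Increases the Fault-tolerant Quantum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free classical messages from the sender to the receiver do not increase the quantum capacity of any channel. We show that this fails when the coding circuits are noisy. We use the noise model of Christandl and Müller-Hermes: every location, including a resting qubit, suffers depolarizing noise of small strength $p$. Classical control is noiseless, and quantum transmission is measured by entanglement fidelity. For the noiseless qubit channel, the forward-assisted fault-tolerant capacity is $1-\frac53p\log\frac1p+O(p)$, whereas the unassisted one is at most $1-(2-o(1))p\log\frac1p$. The latter bound holds even with arbitrary two-qubit operations and a noiseless decoder. For every fixed channel used in parallel, we identify the forward-assisted capacity up to $O(p)$ with the ordinary capacity of an explicit effective channel. For the classical capacity of a classical-quantum channel, the same method gives a single-letter formula. Finally, for every fixed small $p>0$ we construct channels whose fault-tolerant classical and quantum capacities are arbitrarily small, and whose fault-tolerant quantum capacity becomes arbitrarily large when forward messages or a measurement channel are added.

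## I. Introduction

One of the first theorems about the quantum capacity $Q(T)$ says that it is unchanged if the sender may also send classical messages for free [2, 3]. Writing $Q^\to$ for the assisted capacity and $C$ for the classical capacity, we have
$$Q^\to(T)=Q(T)\le C(T)$$
for every channel $T$. This is why quantum error correction and one-way entanglement distillation are treated as the same problem.

The theorem assumes perfect encoders and decoders. Christandl and Müller-Hermes [1] introduced fault-tolerant capacities, in which every gate fails with a fixed probability $p$ while the communication error still has to vanish. They proved that these capacities converge to the usual ones as $p\to0$. We ask whether forward communication remains useless at a fixed $p>0$, and show that it does not.

### A. Fault-tolerant capacities and effective channels

The coding schemes of [1] run the encoder and decoder inside a concatenated code and connect them to the channel through interface circuits. The faults of the interfaces are absorbed into an effective channel, to which ordinary Shannon theory is applied. This method has been extended to entanglement assistance [4] and to general circuit noise [5]. Later work reduced the overhead of the interfaces [6, 7, 8] and improved the entanglement-assisted rates [6].

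All of these are achievability results. Converse bounds are known for the space overhead of fault-tolerant computation [9], but to our knowledge the leading-order loss of a fault-tolerant capacity has not been determined, even for the identity channel. The existing results leave open whether a noisy device simply turns $T$ into a slightly worse channel. If it did, the relations $Q^\to=Q\le C$ would survive.

### B. Faults that are noticed too late

The usual proof that $Q^\to=Q$ fixes one good value of the classical message and builds an encoder that always produces the corresponding state. With noisy gates, the message can report on faults in the encoder. Fixing its value then means conditioning on the absence of those faults, which the sender cannot arrange.

She could try to hold a qubit back until her checks are complete. But the qubit is unprotected at that point, and waiting exposes it to new faults that the checks do not cover. Some faults can therefore be noticed only after the qubit has left. A forward message turns them into erasures. An erasure of probability $p$ costs $O(p)$ in rate, whereas an unannounced error costs about $p\log\frac1p$.

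### C. Approach and main results

We write $C_{\mathcal F(p)}$, $Q_{\mathcal F(p)}$ and $Q^\to_{\mathcal F(p)}$ for the fault-tolerant capacities of Definition II.2. Unless stated otherwise, circuits use the gate set of [1], resting qubits are noisy, classical control is noiseless, and the channel uses are parallel.

We first isolate a part of the gate noise that no circuit can avoid. We then construct interfaces that raise a flag on every other single fault. Finally, we show that without messages the sender must pay for more than the unavoidable part. For all sufficiently small $p>0$ this gives the following results.

- **The noiseless qubit** (Theorems IV.2 and V.1). We have
$$Q^\to_{\mathcal F(p)}(\mathrm{id}_2)=1-\tfrac53\,p\log\tfrac1p+O(p),\qquad Q_{\mathcal F(p)}(\mathrm{id}_2)\le1-(2-o(1))\,p\log\tfrac1p .$$
The first formula remains true with two-way communication. The second holds for arbitrary operations on at most two qubits and a noiseless receiver. Both allow the uses to be spread over time.
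- **General channels** (Theorems IV.1 and IV.3). Up to $O(p)$, with a constant depending only on the dimensions, $Q^\to_{\mathcal F(p)}(T)$ is the ordinary quantum capacity of an explicit effective channel. To the same accuracy, the fault-tolerant capacity of a classical-quantum channel has a single-letter formula.
- **An unbounded separation** (Theorem V.4). There are channels $T_n$, depending on $p$, with
$$C_{\mathcal F(p)}(T_n),\ Q_{\mathcal F(p)}(T_n)\le2^{-\Omega(n)},\qquad Q^\to_{\mathcal F(p)}(T_n),\ Q_{\mathcal F(p)}(T_n\otimes M^{\otimes n})\ge\Omega(n),$$
where $M$ measures a qubit. Hence no single effective channel can reproduce all fault-tolerant capacities of $T_n$.

Minimizing the number of undetectable single faults is a known design principle for postselected magic state injection [10, 11], and our interfaces follow it. The channels $T_n$ resemble the retrocorrectable channels of [12], in which measuring a control input selects a unitary on the data. Nonadditivity under a different restriction on the coding maps, namely incoherence, appears in [13].

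The article has the following structure.

- Section II fixes the model and recalls what we need from [1].
- Section III determines the unavoidable noise and constructs the flagged interfaces.
- Section IV proves the capacity formulas.
- Section V proves the two separations.
- Section VI lists open problems.

## II. Preliminaries

### A. Notation

We write $\mathcal M_d$ for the complex $d\times d$ matrices, $X,Y,Z$ for the Pauli matrices, and $\Phi_n$ for the maximally entangled state of $n$ qubit pairs. Logarithms are binary, $h_2$ is the binary entropy, and
$$L:=p\log(1/p).$$
Constants in $O(\cdot)$ are absolute unless stated otherwise. The *error probability* of a Pauli channel is the probability that it applies a non-identity Pauli operator.

The coherent information is $I(R\rangle B)=S(B)-S(RB)$, and $I_{\rm coh}(T)$ is its maximum over the inputs of $T$. We use the following standard facts [16].

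- Every rate below $I_{\rm coh}(T)$ is achievable with noiseless coding operations. For a $k$-qubit Pauli channel with error distribution $w$, this gives the hashing bound $k-H(w)$.
- Adding a classical variable $G$ to $B$ raises $I(R\rangle B)$ by at most $H(G)$. Removing $j$ qubits from $B$ lowers it by at most $2j$.
- If a channel on $B$ maps $\rho_{RB}$ to a state of fidelity at least $1-\epsilon$ with $\Phi_n$, then
$$I(R\rangle B)_\rho\ge(1-2\epsilon)n-1. \tag{1}$$

The depolarizing channel is $D_p(\rho)=(1-p)\rho+\frac p3(X\rho X+Y\rho Y+Z\rho Z)$. For $b\in\{X,Y,Z\}$ we put
$$P_b(\rho)=(1-q)\rho+q\,b\rho b,\qquad q=\tfrac12\big(1-\sqrt{1-4p/3}\big)=\tfrac p3+O(p^2).$$
Comparing the actions on the Bloch vector gives
$$D_p=P_X\circ P_Y\circ P_Z, \tag{2}$$
where the factors commute. For a string $b$, the symbol $P_b$ denotes the corresponding tensor product.

### B. Noisy circuits

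The *standard operations* are those of [1]: the Pauli, Hadamard and $T$ gates, the identity gate, CNOT, preparation and measurement in the computational basis, and discarding a qubit. We make timing and classical control explicit, as is usual in fault tolerance [6, 14].

**Definition II.1 (Noisy devices).** A device works in steps. In each step, every qubit in it enters exactly one operation, so a resting qubit enters an identity gate. The channel $D_p$ acts on every output qubit of every operation, and before every measurement.

Each device has a noiseless classical controller. Its *record* consists of its classical input, random bits, measurement outcomes and received messages. The record before step $t$ determines the operations of step $t$, and which of their outputs are fed into the communication channel after that step. The channel outputs enter the receiver's step $t+1$.

We write $[\Gamma]$ for the channel realized by a circuit $\Gamma$ under this noise, and $[\Gamma]_F$ for the one realized under a fixed pattern $F$ of Pauli faults.

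### C. Concatenated codes

Let $\mathcal C_l$ be the $l$th level of the concatenated Steane code, with error correction circuit $\mathrm{EC}_l$. Let $\Gamma_{\mathcal C_l}$ be the implementation of a circuit $\Gamma$ in this code [14]. Let $\Pi_l$ be the ideal decoder followed by the trace over the syndrome, which maps a code block to a qubit.

We use Lemma II.6 and Theorems II.8 and III.3 of [1] in the following form. There are constants $p_0,c,c'>0$ and interface circuits $\mathrm{Enc}_l,\mathrm{Dec}_l$ such that for $p\le p_0/2$:

**(F1)** For every circuit $\Gamma$ with $n$ input and $n'$ output qubits, and possibly classical outputs,
$$\big\|\Pi_l^{\otimes n'}\circ[\Gamma_{\mathcal C_l}\circ \mathrm{EC}_l^{\otimes n}]-\Gamma\circ\Pi_l^{\otimes n}\circ[\mathrm{EC}_l^{\otimes n}]\big\|_\diamond\le c'\,|\mathrm{Loc}(\Gamma)|\,(p/p_0)^{2^l}.$$
Here $\mathrm{Loc}(\Gamma)$ is the set of locations of $\Gamma$. The bound holds in diamond norm because the two maps coincide under every well-behaved fault pattern.

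**(F2)** The circuit $\mathrm{Enc}_l$ ends with $\mathrm{EC}_l$, and $\Pi_l\circ[\mathrm{Enc}_l]_F=\mathrm{id}_2$ except with probability $2cp$.

**(F3)** We have $[\mathrm{Dec}_l\circ\mathrm{EC}_l]_F=\Pi_l\circ[\mathrm{EC}_l]_F$ except with probability $2cp$.

### D. Fault-tolerant capacities

**Definition II.2 (Coding schemes and capacities).** Let $T:\mathcal M_2^{\otimes j_1}\to\mathcal M_2^{\otimes j_2}$ be used $m$ times, after predetermined steps $t_1\le\dots\le t_m$.

- In a *classical scheme*, the sender's controller receives one of $2^n$ messages and the receiver's controller guesses it.
- In a *quantum scheme*, the sender first prepares $\Phi_n$ by its implementation in some code $\mathcal C_l$. Before step $t_1$, one block of each pair is set aside as a reference and undergoes no further operations or noise. The receiver ends with $n$ blocks. The error is one minus the fidelity with $\Phi_n$ after $\Pi_l$ is applied to all $2n$ blocks.

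Apart from this, the circuits are arbitrary. The capacities $C_{\mathcal F(p)}(T)$ and $Q_{\mathcal F(p)}(T)$ are the suprema of the rates $n/m$ achievable with vanishing error and parallel uses, meaning $t_1=\dots=t_m$. The superscript $\to$ allows free messages from the sender's controller to the receiver's, and $\leftrightarrow$ allows them in both directions. The superscript "seq" allows any times $t_i$.

The quantum definition is the entanglement-fidelity form of [1, Definition V.6], with the concatenated Steane code at the two ends. In between, the parties may switch to any other code. For a classical-quantum channel the sender only chooses input letters, as in [1].

## III. Optimal interfaces

### A. Noise that cannot be avoided

A *label* for $T$ is a pair $s=(b,b')\in\{X,Z\}^{j_1}\times\{X,Z\}^{j_2}$. It defines the channel
$$T^s_p:=P_{b'}\circ T\circ D_p^{\otimes j_1}\circ P_b .$$

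**Lemma III.1 (Unavoidable noise).** *Consider a scheme made of standard operations, with any times of use and any classical communication. Without changing its action, it can be rewritten so that each use of $T$ becomes a use of some $T_p^s$, and the rest consists of local operations and the original messages. The strings $b$ and $b'$ are determined by the sender's and the receiver's record at the time of the use.*

*Proof.* A transmitted qubit suffers $D_p$ after its last operation. We find a further factor $P_X$ or $P_Z$ by considering that operation.

- A preparation produces a state invariant under $P_Z$.
- A one-qubit gate is preceded by $D_p$ from the previous step. This channel commutes with the gate and contains $P_Z$ by (2).
- A CNOT is preceded by $D_p$ on the qubit in question. If the qubit is the control, the factor $P_Z$ commutes with the gate. If it is the target, $P_X$ does.

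The noise on a wire commutes with measurements of other qubits. We may therefore factorize it after the record has determined the next operation.

At the receiver, consider the first operation on a qubit. A gate is followed by $D_p$, and the same commutation moves $P_X$ or $P_Z$ in front of the gate. A measurement is preceded by $D_p$. Discarding is unaffected by a preceding $P_Z$. ∎

### B. Interfaces with independent Pauli errors

For achievability it is convenient to treat the encoded part of a device as a noiseless computer.

**Definition III.2 (Port protocols).** Let $N_{\rm out},N_{\rm in}$ be qubit channels. In a *port protocol*, each party has a noiseless quantum computer, its *core*, next to its noisy device. There are three phases.

1. The cores compute and then *release* qubits to the devices, each through $N_{\rm out}$.
2. The devices run noisy circuits containing the channel uses. The cores then *absorb* qubits, each through $N_{\rm in}$.
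3. The cores process their qubits, their records and any permitted messages.

**Lemma III.3 (Pauli ports).** *For $p\le p_0/2$ there are Pauli channels $N_{\rm out},N_{\rm in}$, with error probabilities at most $(2c+1)p$, such that noisy devices can simulate every port protocol to arbitrary accuracy. Qubits left in a core are read through $\Pi_l$.*

*Proof.* Approximate the operations of the cores by circuits and implement them in $\mathcal C_l$.

To absorb a qubit, apply a uniformly random Pauli gate, then $\mathrm{Enc}_l$, and then the same Pauli gate inside the core. This realizes the Pauli twirl $N_{{\rm in},l}$ of $\Pi_l\circ[\mathrm{Enc}_l]\circ D_p$. By (F2) its error probability is at most $(2c+1)p$.

To release a qubit, let a separate circuit prepare an encoded Bell pair. The first block is handed to the core, which performs an encoded Bell measurement on it and the qubit to be released. The second block rests in the code until this measurement is finished and then passes through $\mathrm{Dec}_l$. One last step applies the teleportation correction.

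Let $\omega_l$ be the joint state of the first block, read through $\Pi_l$ at the handover, and the physical qubit before its correction. By (F1) and (F3), its fidelity with $\Phi_1$ is at least $1-2cp-o(1)$ as $l\to\infty$. Teleportation through a two-qubit state is a Pauli channel whose error probability is one minus this fidelity [15]. Including the noise of the last step, we obtain a Pauli channel $N_{{\rm out},l}$ with error probability at most $(2c+1)p+o(1)$.

Now apply (F1) to the stages of each core, from the last to the first. Up to an error that vanishes as $l\to\infty$, the cores become ideal and every incoming block is read through $\Pi_l$. Different releases and absorptions use disjoint circuits with independent faults. They therefore act as independent copies of $N_{{\rm out},l}$ and $N_{{\rm in},l}$.

By compactness, both channels converge along a subsequence of levels. Take the limits as $N_{\rm out}$ and $N_{\rm in}$. A given protocol contains finitely many ports, so its simulation error tends to zero along this subsequence. ∎

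### C. Flagged interfaces

A *flagged Pauli channel* draws a bit $f$ and a Pauli operator $\sigma$ from a fixed joint distribution, applies $\sigma$, and reports $f$. We call it *well flagged* if
$$\Pr[f=1]=O(p),\qquad\Pr[f=0,\ \sigma\ne\mathbb 1]=O(p^2).$$
The next lemma shows that, up to such channels, the noise of Lemma III.1 is all there is.

**Lemma III.4 (Flagged interfaces).** *For each $b\in\{X,Z\}$ there are well-flagged channels $W,W'$ such that a port protocol can*

1. *move a qubit from the sender's core to the channel input through $D_p\circ P_b\circ W$, and*
2. *move a qubit from the channel output to the receiver's core through $W'\circ P_b$.*

*Each flag appears in the respective core in the third phase, after the channel has been used.*

*Proof.* We treat $b=Z$. Reversing both CNOT gates below gives $b=X$.

Call the data qubit $d$. The core prepares two Bell pairs and uses one half of each as ancillas $a_1,a_2$. Let $U_1$ be the CNOT from $d$ to $a_1$, and $U_2$ the CNOT from $a_2$ to $d$.

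- The *sender* applies $U_2U_1$ in the core and releases $d,a_1,a_2$. The device applies $U_2$ and then $U_1$. The qubit $d$ enters the channel, and the ancillas are absorbed.
- The *receiver* releases $a_1,a_2$ as $d$ arrives. The device applies $U_1$ and then $U_2$. All three qubits are absorbed, and the core undoes $U_2U_1$.

In both cases the core measures the two pairs in the Bell basis. It sets $f=0$ if both are found in their initial state, and $f=1$ otherwise.

All faults are independent Pauli errors on single qubits. Each occurs in one of three frames, according to whether no gate, $U_1$, or $U_2U_1$ is currently applied. Transport a fault to the first frame. It raises the flag exactly when it then acts nontrivially on an ancilla. The unflagged nontrivial errors are therefore the images of $X_d,Y_d,Z_d$:

| Frame | Image of $X_d$ | Image of $Y_d$ | Image of $Z_d$ |
|---|---|---|---|
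| no gate | $X_d$ | $Y_d$ | $Z_d$ |
| $U_1$ | $X_dX_{a_1}$ | $Y_dX_{a_1}$ | $Z_d$ |
| $U_2U_1$ | $X_dX_{a_1}$ | $Y_dX_{a_1}Z_{a_2}$ | $Z_dZ_{a_2}$ |

The only one-qubit entries are those of the first row and $Z_d$ in the second. In the first frame, $d$ suffers one $D_p$ at the sender and no noise at the receiver. In the second frame it suffers one $D_p$ at either party, which we split by (2).

Take out the factor $P_Z$ in the second frame and, at the sender, the $D_p$ on $d$ in the first frame. What remains is a bounded number of independent faults. Each has probability $O(p)$ and raises the flag when it occurs alone. Together they form a well-flagged channel. ∎

## IV. Capacity formulas

### A. Forward-assisted quantum capacity

Define
$$\hat Q_p(T):=\sup_{k}\ \max_{s_1,\dots,s_k}\ \frac1k I_{\rm coh}\big(T_p^{s_1}\otimes\dots\otimes T_p^{s_k}\big).$$
This is the ordinary quantum capacity of the channel that takes a classical label $s$ as part of its input, applies $T_p^s$, and passes on the label.

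**Theorem IV.1 (Optimal effective channel).** *There are constants $p_1,K>0$ such that for $p\le p_1$ and every $T:\mathcal M_2^{\otimes j_1}\to\mathcal M_2^{\otimes j_2}$,*
$$\hat Q_p(T)-Kj_2(j_1+j_2)\,p\ \le\ Q^\to_{\mathcal F(p)}(T)\ \le\ \hat Q_p(T).$$

*Proof.* For the upper bound, rewrite the scheme by Lemma III.1. Let $y$ consist of the sender's final record and the receiver's record at the time of the uses. The sender's later measurements act on qubits that were not transmitted, so they commute with the uses.

Given $y$, the labels are fixed. The decoded reference $R$ and the channel outputs $B^m$ are then in a state $(\mathrm{id}\otimes\bigotimes_iT_p^{s_i})(\rho_y)$. The receiver's own qubits are, at that time, in a state determined by $y$ and in product with $RB^m$. His final output can thus be produced from $B^m$ and $y$. By (1),
$$(1-2\epsilon)n-1\le\mathbb E_y\,I(R\rangle B^m)_y\le m\,\hat Q_p(T).$$

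For the lower bound, fix labels $s_1,\dots,s_k$ and an optimal input state. Use the interfaces of Lemma III.4 on every qubit, and let the sender forward her flags. The cores are then connected by the channels $T_p^{s_i}$, with independent well-flagged channels on their inputs and outputs. The receiver knows all flags.

Let $G$ indicate the interfaces at which an unflagged error occurred. Revealing $G$ raises the coherent information by at most
$$H(G)\le k(j_1+j_2)\,h_2(O(p^2))=k(j_1+j_2)\,O(p).$$
Call a use *spoiled* if one of its interfaces has a flag or an unflagged error. This has probability $(j_1+j_2)O(p)$, independently of the input.

Given $G$ and the flags, the state of $R$ and the unspoiled outputs is the same as for $\bigotimes_iT_p^{s_i}$. Discarding the spoiled outputs costs at most $2j_2$ per spoiled use. Hence, without $G$, the coherent information is at least
$$I_{\rm coh}\Big(\bigotimes_iT_p^{s_i}\Big)-k\,j_2(j_1+j_2)\,O(p).$$
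Noiseless coding over many such blocks, all used in parallel, is a port protocol. Lemma III.3 makes it fault-tolerant. ∎

For the identity channel the formula can be evaluated, and further assistance does not change the result.

**Theorem IV.2 (The noiseless qubit with assistance).** *Both $Q^\to_{\mathcal F(p)}(\mathrm{id}_2)$ and $Q^{\leftrightarrow,\rm seq}_{\mathcal F(p)}(\mathrm{id}_2)$ equal $1-\frac53L+O(p)$.*

*Proof.* For each of the four labels, $(\mathrm{id}_2)_p^s$ is a Pauli channel with error probability
$$e_s=p+2q+O(p^2)=\tfrac53p+O(p^2).$$
The hashing bound gives $\hat Q_p(\mathrm{id}_2)\ge1-h_2(e_s)-e_s\log3$. With Theorem IV.1, this proves the lower bound.

For the upper bound we use the argument of [18]. By Lemma III.1, any scheme consists of LOCC and $m$ uses of these four channels. We may assume that each label is announced to both parties.

A Pauli channel can be simulated by teleportation through its Choi state. Here this state has relative entropy of entanglement $E_R=1-h_2(e_s)$. Moreover, $E_R$ is subadditive and does not increase on average under LOCC [17]. Each use therefore raises the average of $E_R$ by at most $\max_s(1-h_2(e_s))=1-\frac53L+O(p)$.

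Separable states have fidelity at most $2^{-n}$ with $\Phi_n$. By data processing, a state of fidelity $1-\epsilon$ thus has $E_R\ge(1-\epsilon)n-1$. This gives the upper bound. ∎

### B. Classical-quantum channels

For a classical-quantum channel all flags arise at the receiver, so no assistance is needed.

**Theorem IV.3 (Single-letter formula).** *There are constants $p_1,K>0$ such that for $p\le p_1$ and every classical-quantum channel $T:\mathcal A\to\mathcal M_2^{\otimes j}$,*
$$0\ \le\max_{b'\in\{X,Z\}^j}C(P_{b'}\circ T)-C_{\mathcal F(p)}(T)\ \le\ Kj^2p .$$

*Proof.* Apply Lemma III.1 at the receiver. His record at the time of the parallel uses is independent of the message. Given this record, he observes a product of channels $P_{b'}\circ T$. The Holevo bound, subadditivity of entropy and Fano's inequality give the first inequality.

For the second, use the receiving interface of Lemma III.4 and argue as in Theorem IV.1, with the Holevo information of one use in place of the coherent information. Revealing the unflagged errors changes it by at most $j\,h_2(O(p^2))$. A use is spoiled with probability $jO(p)$ and then loses at most $j$ bits. The classical-quantum coding theorem [16] and Lemma III.3 complete the proof. ∎

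For example, let $T$ output the two pure qubit states with Bloch vectors $\pm v$. After $P_Z$, the smaller eigenvalue of either state is $q(1-v_z^2)+O(p^2)$, and similarly for $P_X$. Hence
$$C_{\mathcal F(p)}(T)=1-\tfrac13\big(1-\max(v_x^2,v_z^2)\big)L+O(p).$$

## V. Communication without assistance

### A. The noiseless qubit

**Theorem V.1 (Unassisted converse).** *We have*
$$Q^{\rm seq}_{\mathcal F(p)}(\mathrm{id}_2)\le1-2L+2p\log\log\tfrac1p+O(p).$$
*This remains true if the receiver is noiseless and the sender may use arbitrary quantum instruments with at most two input and two output qubits, followed by $D_p$ on each output.*

Together with Theorem IV.2, this answers our question.

**Corollary V.2 (Forward communication helps).** *For all sufficiently small $p>0$,*
$$Q^\to_{\mathcal F(p)}(\mathrm{id}_2)-Q^{\rm seq}_{\mathcal F(p)}(\mathrm{id}_2)\ge\big(\tfrac13-o(1)\big)L>0 .$$
*The same holds for every set of operations on at most two qubits that contains the standard ones.*

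With uses spread over time, the sender can learn of a fault and let later transmissions depend on it. So we cannot simply bound the capacity of a memoryless effective channel. Instead we show that a code of rate near one leaves little entropy in the transmitted qubits and the reference, while the faults around the last gates must contribute to that entropy.

**Lemma V.3 (Faults leave a trace).** *Let $p\le1/8$. Let $A$ consist of two qubits and $B$ of $r\in\{1,2\}$ qubits. Apply $D_p^{\otimes r}\circ\Lambda\circ D_p^{\otimes2}$ to the part $A$ of a state on $VA$, where $\Lambda$ is any channel from $A$ to $B$. Let $F$ be the pattern of the $2+r$ Pauli faults. If $x>0$ and $x\ge r+S(B|V)$, then*
$$I(F:VB)\ge2rp(1-p)^3\log\tfrac1x-10p .$$

*Proof.* We may assume $x<1$. By [19], some channel on $V$ produces $r$ qubits $\bar B$ such that the fidelity of $\bar BB$ with $\Phi_r$ is
$$2^{-r-H_{\min}(B|V)}\ge2^{-r-S(B|V)}\ge1-x .$$
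Apply this channel, test for $\Phi_r$, and raise an alarm if the test fails. The alarm has probability $\bar a\le x$. Let $a(e)$ be its probability given $F=e$, and let $\eta$ be its probability given no fault. Then $\eta\le x(1-p)^{-4}\le2x$.

First consider the $4^r$ patterns supported on $B$. They map $\Phi_r$ to an orthonormal basis, so the numbers $1-a(e)$ sum to $1$. The nontrivial patterns contribute $\eta$ to this sum.

Next consider the $16$ patterns supported on $A$. Their uniform average depolarizes $A$ completely and leaves $\bar BB$ in a product state. The marginal on $\bar B$ does not depend on the faults. It is within trace distance $\sqrt\eta$ of the maximally mixed state, because the fault-free state is that close to $\Phi_r$. The numbers $1-a(e)$ therefore sum to at most
$$16\cdot2^{-r}(2^{-r}+\sqrt\eta)\le4^{2-r}+8\sqrt\eta .$$
The nontrivial patterns contribute at most $4^{2-r}-1+\eta+8\sqrt\eta$.

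There are $3r$ single faults on $B$ and $6$ on $A$. Since $6-(4^{2-r}-1)=3r$ for $r\in\{1,2\}$, we obtain
$$\sum_{e\text{ single}}a(e)\ge6r-2\eta-8\sqrt\eta\ge6r-15\sqrt x .$$

Each single fault has probability $w=\frac p3(1-p)^{r+1}$. The binary relative entropy satisfies $D(a\|\bar a)\ge a\log\frac1x-1$. By data processing,
$$I(F:VB)\ge\sum_e\Pr[e]\,D(a(e)\|\bar a)\ge w(6r-15\sqrt x)\log\tfrac1x-12w .$$
The claim follows from $\frac p3(1-p)^3\le w\le\frac p3$ and $\sqrt x\log\frac1x\le1.1$. ∎

*Proof of Theorem V.1.* Let $B_1,\dots,B_m$ be the transmitted qubits in temporal order, and let $R$ be the decoded reference. Define $\Delta$ by $I(R\rangle B^m)=m(1-\Delta)$. By (1), it suffices to bound $\Delta$ from below. From $S(B^m)\le m$ and $S(R)\ge I(R\rangle B^m)$ we get
$$S(RB^m)\le m\Delta,\qquad m+S(B^m|R)\le2m\Delta. \tag{3}$$

Call an operation *final* if one of its outputs is transmitted directly afterwards. Let $F_t$ list the faults on the input wires of the final operations of step $t$ and on the qubits transmitted after step $t$. Let $H_t$ consist of the sender's record before step $t$ and all $F_{t'}$ with $t'<t$.

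Given $H_t$, the operations of step $t$ are fixed. The faults in $F_t$ are then independent of each other and of the state on which they act. Since $H_{t+1}$ contains $H_t$ and $F_t$, and these variables are classical, the chain rule gives
$$S(RB^m)\ge\sum_tI(F_t:RB^m|H_t). \tag{4}$$

For a value $h$ of $H_{t_i}$, put $\delta_i=1+S(B_i|RB_1\cdots B_{i-1})_h$. This is positive, because $B_i$ has passed through $D_p$. Strong subadditivity and (3) give
$$\mathbb E\sum_i\delta_i\le m+S(B^m|R)\le2m\Delta. \tag{5}$$

Fix $t$ and $H_t=h$. Group the qubits transmitted after step $t$ into blocks $\beta$ of size one or two, according to their final operation. Let $F_\beta$ be the part of $F_t$ belonging to $\beta$. Let $V_\beta$ consist of $R$ and all other qubits transmitted up to that time. Independence of the $F_\beta$ implies
$$I(F_t:RB^m)_h\ge\sum_\beta I(F_\beta:V_\beta B_\beta)_h .$$
Strong subadditivity gives
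$$|\beta|+S(B_\beta|V_\beta)_h\le x_\beta:=\sum_{i\in\beta}\delta_i .$$

Lemma V.3 applies to each block. The channel $\Lambda$ is the final operation, with its classical outcome and untransmitted output discarded. If the operation has fewer than two inputs, we add dummy qubits, whose faults do not affect the mutual information.

Write $x_i=x_\beta$ for $i\in\beta$. By (5), $\mathbb E\sum_ix_i\le4m\Delta$. Combining (3), (4), the lemma and Jensen's inequality,
$$\Delta\ge\frac{2p(1-p)^3}m\,\mathbb E\sum_i\log\frac1{x_i}-10p\ \ge\ 2p(1-p)^3\log\frac1{4\Delta}-10p .$$
If $\Delta\ge2L$ we are done. Otherwise the right-hand side is at least $2L-2p\log\log\frac1p-O(p)$. ∎

### B. An unbounded separation

Let $M$ be the qubit channel that measures in the eigenbasis of $X$ and outputs the result as a computational basis state. With noiseless coding, $Q(T\otimes M^{\otimes n})=Q(T)$ for all $T$, since $M$ can be simulated by a forward message.

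**Theorem V.4 (Activation by classical communication).** *For every sufficiently small $p>0$ there are $\gamma>0$ and channels $T_n$, with $O(n)$ input qubits, such that for all large $n$:*

1. *$C^{\rm seq}_{\mathcal F(p)}(T_n)\le2^{-\gamma n}$ and $Q^{\rm seq}_{\mathcal F(p)}(T_n)\le2^{-\gamma n}$, even with a noiseless receiver;*
2. *$Q^\to_{\mathcal F(p)}(T_n)\ge nL/7$ and $Q_{\mathcal F(p)}(T_n\otimes M^{\otimes n})\ge nL/7$.*

*Here the sender uses the standard operations.*

The channel $T_n$ encrypts its data with a key derived from the sender's own faults. Put $g=\lceil\frac56nL\rceil$ and $k=\lceil\frac16nL\rceil$. The input consists of $n$ *key qubits* and $k$ *data qubits*, and the channel acts as follows.

1. It measures the key qubits in the eigenbasis of $X$, obtaining $z\in\mathbb F_2^n$.
2. It appends $g$ *check qubits* in the state $|0\rangle$ to the data.
3. It draws a uniformly random affine map $u:\mathbb F_2^n\to\mathbb F_2^{2(g+k)}$ and applies the Pauli operator labelled by $u(z)$ to the $g+k$ qubits.
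4. It outputs the data qubits. It also outputs the $g$ check bits and the description of $u$ in the computational basis, with each bit repeated $n$ times.

The repetition lets a noisy receiver read the classical part. The first lemma says that no sender can make the keys predictable.

**Lemma V.5 (Entropy of the keys).** *For sufficiently small $p$ there is $\alpha\in(0,1]$ with the following property. For every sender using standard operations, all times of use, and every set $J$ of uses, the distribution $\mu$ of the keys satisfies*
$$\sum_{z_J}\mu(z_J)^{1+\alpha}\le2^{-\frac76\alpha nL|J|}.$$

*Proof.* Consider the key qubits of uses in $J$ that are transmitted after step $t$. Condition on the sender's record before step $t$ and on the earlier keys in $J$. Group these qubits by their final operations.

A $Y$ or $Z$ fault flips an $X$ measurement, and this has probability $2p/3$. Below, the $\xi_i$ are independent bits that equal $1$ with this probability. We claim that the outcomes have the form $z^0+e$, where $e$ is independent of $z^0$ and consists of independent pieces, one for each group.

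- For a single qubit coming from a one-qubit gate, commute the preceding $D_p$ through the gate. Then $e=\xi_1+\xi_2$.
- For a single qubit coming from a CNOT, the faults on its own input and output wires give $e=\xi_1+\xi_2$. Here we use that CNOT maps $Z_c$ to $Z_c$, maps $Z_{t}$ to $Z_cZ_{t}$, and maps $X$ errors to $X$ errors, where the subscripts denote control and target.
- For a freshly prepared qubit, the outcome is uniform and independent of everything else. We may again take $e=\xi_1+\xi_2$.
- For two qubits coming from the same CNOT, $e=(\xi_1+\xi_2+\xi_3,\ \xi_2+\xi_4)$.

A one-qubit piece is nonzero with probability $\frac43p+O(p^2)$, and a two-qubit piece with probability $\frac83p+O(p^2)$. In both cases the Shannon entropy per qubit is at least $\frac43L-O(p)$, which exceeds $\frac76L$ for small $p$. Choose $\alpha$ so small that the Rényi entropies of order $1+\alpha$ also exceed $\frac76L$ per qubit.

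The functional $\mu\mapsto\sum\mu^{1+\alpha}$ is multiplicative on products, invariant under shifts, and convex. Averaging over $z^0$ and the record, we find that it is at most $2^{-\frac76\alpha L\nu}$ for the $\nu$ outcomes of step $t$, conditioned on the earlier keys in $J$. Multiplying over the steps proves the lemma. ∎

The second lemma is a multi-source version of privacy amplification with Rényi entropies of order $1+\alpha$, as in [20].

**Lemma V.6 (Randomization).** *Consider $m$ uses of $T_n$ with affine maps $u=(u_1,\dots,u_m)$. Let $\rho^u$ be the state of all data and check qubits after the Pauli operators have been applied, and put $d=2^{g+k}$. Then, for $\alpha\in(0,1]$,*
$$m\log d-\mathbb E_uS(\rho^u)\le\frac1\alpha\log\sum_{J\subseteq\{1,\dots,m\}}d^{\alpha|J|}\sum_{z_J}\mu(z_J)^{1+\alpha}.$$

*Proof.* Write $\rho^u=\sum_zU_z\rho_zU_z^\dagger$, where $z=(z_1,\dots,z_m)$. The operator $U_z$ is the product of the Pauli operators labelled by the $u_i(z_i)$. The operators $\rho_z\ge0$ do not depend on $u$ and have trace $\mu(z)$.

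Fix $z$ and condition on $U_z$. Suppose that $z'$ agrees with $z$ exactly on the set $J$. Values of a random affine map at two distinct points are independent and uniform. Thus the factors of $U_{z'}$ outside $J$ depolarize their systems completely. The terms belonging to $J$ sum to at most $\mu(z_J)d^{|J|-m}\mathbb 1$, and so
$$\mathbb E[\rho^u\mid U_z]\le d^{-m}\sum_Jd^{|J|}\mu(z_J)\,\mathbb 1 .$$

Now use $-S(\rho^u)=\sum_z\operatorname{Tr}[U_z\rho_zU_z^\dagger\log\rho^u]$ and the operator concavity and monotonicity of the logarithm. For singular $\rho^u$, add a multiple of $\mathbb 1$ inside the logarithm and let it tend to zero. This gives
$$m\log d-\mathbb E_uS(\rho^u)\le\sum_z\mu(z)\log\sum_Jd^{|J|}\mu(z_J).$$
Jensen's inequality and $(\sum_Jx_J)^\alpha\le\sum_Jx_J^\alpha$ finish the proof. ∎

*Proof of Theorem V.4.* For the first part, note that $g+k\le nL+2$. Lemmas V.5 and V.6 show that, for every message,
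$$m\log d-\mathbb E_uS(\rho^u)\le m\,\theta_n,\qquad\theta_n:=\frac1\alpha\log\big(1+4^\alpha\,2^{-\alpha nL/6}\big).$$
The maps $u$ are independent of the message, and the repetition is a post-processing. The receiver's Holevo information is therefore at most $m\theta_n$. Fano's inequality bounds the classical capacity by $\theta_n$, which decays exponentially in $n$.

In a quantum scheme, measure the decoded reference in the computational basis when it is set aside. Treat the outcome as the message. It is nearly uniform, and the receiver recovers it by measuring his decoded output. Both lemmas apply conditionally on this outcome, so the quantum capacity is also at most $\theta_n$.

For the second part, the sender produces each key qubit as follows. She prepares two qubits in the state $|+\rangle$, applies a CNOT, and sends the target as the key qubit. The control is measured in the eigenbasis of $X$, with outcome $y$. Either she measures it herself and forwards $y$, or she sends it through $M$ at the same time as the key qubit and the receiver measures the output.

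A phase flip on the target before the CNOT spreads to the control. In both cases the key bit and the outcome are therefore
$$z=\zeta+\xi,\qquad y=\zeta+\zeta',$$
with independent bits $\zeta,\zeta',\xi$. Here $\Pr[\xi=1]=2p/3$, while $\zeta$ and $\zeta'$ equal $1$ with probability $O(p)$. Hence $\Pr[y=1]=O(p)$ and $\Pr[z=1\mid y=0]=\frac23p+O(p^2)$. For small $p$,
$$H(z|y)\le\tfrac23L+O(p)<\tfrac56L .$$

The receiver reads $u$ and the check bits by majority vote, with error tending to zero as $n\to\infty$. The check bits are a pairwise independent hash of the key, of length $g\ge\frac56nL$. By the Slepian–Wolf argument [21], the check bits and the $n$ outcomes $y$ determine the key with probability $1-o(1)$.

The sender releases the data qubits from her core, and the receiver absorbs them into his. He then undoes the Pauli operator determined by his estimate of the key. This connects the cores by a $k$-qubit Pauli channel that equals $(N_{\rm in}\circ N_{\rm out})^{\otimes k}$ except with probability $o(1)$. Its hashing rate is at least
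$$k\,(1-O(L))-o(k)\ge nL/7$$
for small $p$ and large $n$. Coding over many parallel uses is a port protocol, and Lemma III.3 completes the proof. ∎

## VI. Conclusion and open problems

Under gate noise, forward classical communication increases the quantum capacity of even a perfect qubit channel. The forward-assisted quantum capacity can also exceed the classical capacity by an arbitrary amount. With forward messages, an effective channel describes the optimal parallel rate up to $O(p)$. Without them, the rate also depends on when the sender learns of her own faults.

We have not determined the unassisted coefficient of $p\log\frac1p$ for the noiseless qubit. Theorem V.1 shows that it is at least $2$, and Lemma III.3 with the hashing bound shows that it is finite. Our converse uses only the last two layers of noise at the sender, so we expect the true value to be larger.

The separations rely on resting qubits being noisy and on gates acting on at most two qubits. A gate on five qubits can correct an error on its inputs, so Lemma V.3 does not extend to such gates. It remains open whether a gap of higher order in $p$ persists for every bound on the gate size.
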